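# The Exact Sample-Compression Ratio of Noisy Data and the Loss of the Classifiers That Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest fraction of a large i.i.d. sample with noisy binary labels that a sample-compression algorithm must keep in order to reproduce all of the labels. This fraction is an explicit function of the noise. No reconstruction function can go below it asymptotically. A single reconstruction function, obtained non-constructively, attains it for every distribution on $\mathbb R^n$ whose inputs satisfy a mild regularity condition, such as having a density. All algorithms that attain it have the same limiting loss on each class, which we compute.

These results follow from one inequality that, for such distributions, characterizes the possible joint limits of the compression set, the training predictions and the test predictions. The inequality gives lower as well as upper loss bounds. It also shows that minimizing the classical compression bound can be inconsistent. Finally, if the input distribution is only assumed to have no atoms, the best fraction that one Borel reconstruction function can guarantee is given by a different formula. For fair random labels the two fractions are $0.227\ldots$ and $1/3$.

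**Keywords:** sample compression, label noise, loss bounds, interpolation, model selection

## 1. Introduction

A sample-compression algorithm describes its classifier by a subset of the training examples, possibly together with a message. Littlestone and Warmuth (1986) showed that a short description of this kind guarantees a small risk. Algorithms such as the set covering machine (SCM) of Marchand and Shawe-Taylor (2002) are designed to find such descriptions. When the labels come from a class of finite VC dimension, a bounded number of examples suffices (Moran and Yehudayoff, 2016; Cai et al., 2026). When the labels are noisy, a classifier that fits them with a short message must keep a constant fraction of the sample. We ask what this fraction is, and what it says about the loss.

Our starting point is the work of Hussain et al. (2007). By conditioning on the class of each training example, they bounded the errors on the two classes separately. They pointed out that their bounds have no corresponding lower bounds, and they proposed using compression bounds for model selection. We show that their conditioning argument, applied to finer and finer strata, yields lower bounds too. In the limit it yields every constraint that compression places on a learner.

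The results are easiest to state when there are no messages and each label is flipped independently with probability $\eta\le1/2$. Let $h$ be the binary entropy in nats. If the inputs have a density, the smallest fraction of the sample from which all of its labels can be reconstructed tends to the root $\alpha\in[0,2/3]$ of

$$h(\alpha)+\alpha\ln2=h(\eta). \tag{1}$$

Every algorithm that fits the sample while keeping this fraction has limiting risk

$$\eta+(1-2\eta)\,\frac{\eta-\alpha/2}{1-\alpha}, \tag{2}$$

whatever its reconstruction function. For small $\eta$ this is about $3\eta/2$.

The closest earlier results are the following. At $\eta=1/2$, Equation 1 is the counting condition behind the classical fact that a compression scheme must keep at least a fifth of a shattered set (see Floyd and Warmuth, 1995). Steinwart (2003) bounded the fraction of support vectors from below in terms of the noise. Campi and Garatti (2023) obtained two-sided bounds for compression functions with stability properties. Hanneke and Kontorovich (2019) found the worst-case order of the excess risk of agnostic compression schemes. Our converse results hold for every reconstruction function and every distribution, and their constants are exact.

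There is a parallel line of work on descriptions by bits. Manoj and Srebro (2023) showed that, under random label noise, the shortest interpolating program has limiting risk $2\eta(1-\eta)$. This is the nearest neighbor risk of Cover and Hart (1967), and an instance of tempered overfitting (Mallinar et al., 2022; Harel et al., 2024). Grünwald and Langford (2007) and Zhu and Srebro (2025) studied the inconsistency of two-part codes. Examples differ from bits because a retained example has two uses: it supplies its own label, and the decision to retain it carries information about the other labels. The nearest neighbor risk is one endpoint of the trade-off between examples and bits that we determine.

Section 2 fixes the notation and Section 3 proves a finite-sample bound. Section 4 characterizes the possible limits of a learner and solves the compression problem for arbitrary noise. Its tools are the method of types and random coding (Csiszár and Körner, 2011), used in the spirit of Gelfand and Pinsker (1980) and Cuff et al. (2010). Section 5 removes the regularity condition and finds that the answer changes. It uses a Ramsey argument of the kind applied to learning by Alon et al. (2019) and Livni and Moran (2020). Section 6 gives numerical comparisons.

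## 2. Preliminary Definitions

The examples $(X_1,Y_1),(X_2,Y_2),\ldots$ are drawn independently from a distribution $P$ on $\mathbb R^n\times\{0,1\}$. The training set $S$ consists of the first $m$ of them. We write $\mu$ for the marginal law of $X$ and $p(y|x)$ for the conditional law of the label. Let $f^*$ be a Bayes classifier, let $\eta(x)=\min_y p(y|x)$ be the noise at $x$, and let $L^*=\mathbb E\,\eta(X)$. A label is *noisy* if it differs from $f^*(x)$.

The risk of a classifier is $R(f)=P\{f(X)\ne Y\}$. Given costs $l_{\mathcal P},l_{\mathcal N}\ge0$ for the two kinds of error, its loss is

$$l_{\mathcal P}\,P\{Y=1,f(X)=0\}+l_{\mathcal N}\,P\{Y=0,f(X)=1\}.$$

We write $H$ for entropy and $\mathrm{kl}$ for the relative entropy of two Bernoulli laws, both in nats. We set $0\ln(0/t)=0$.

A *reconstruction function* $\Phi$ maps a finite collection $\Lambda$ of examples and a *message* $\sigma\in\{1,2,\ldots\}$ to a classifier. We assume that $\Phi(\Lambda,\sigma)(x)$ is Borel in $(\Lambda,x)$. For each $m$, a *learner* selects a set of indices $I_m\subseteq\{1,\ldots,m\}$ and a message $\sigma_m$, and returns $f_m=\Phi(S_{I_m},\sigma_m)$. Its compression set $S_{I_m}$ has size $d_m=|I_m|$.

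The learner *interpolates* if $f_m$ is correct on all of $S$. It has *message rate at most* $\rho$ if $\limsup m^{-1}\ln\sigma_m\le\rho$, and it is *without messages* if $\sigma_m=1$. Integer messages cover the priors $P_\Lambda$ of Hussain et al. (2007): if we number messages by decreasing prior probability, then $\ln\sigma\le\ln(1/P_\Lambda(\sigma))$. The SCM, whose message marks the ball borders, has rate at most $\ln 2$.

Let $\Pi_j$ be the partition of $\mathbb R^n$ into the dyadic cubes of side $2^{-j}$ contained in $[-j,j)^n$ and one remaining cell. These partitions are nested, they generate the Borel sets, and $|\Pi_j|=e^{O(j)}$. We write $\Pi_j(x)$ for the cell containing $x$.

**Definition 1** *The marginal $\mu$ is* diffuse *if $j^3\mu(\Pi_j(X))\to0$ in probability.*

A diffuse marginal has no atoms. If $\mu$ has a density, or more generally has positive lower local dimension almost everywhere, then $\mu(\Pi_j(X))$ decays exponentially and $\mu$ is diffuse.

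The *outcome* $V_i$ of example $i$ is the symbol $\star$ if $i$ is retained, and the predicted label otherwise. The next definition records the limiting statistics of the outcomes and of the test predictions.

**Definition 2** *A* profile *is a pair of probability kernels, $w(v|x,y)$ on $\{0,1,\star\}$ and $q(v|x)$ on $\{0,1\}$. A learner* converges *to it along a sequence of values of $m$ if, for every cell $C$ of every $\Pi_j$ and all $y$ and $v$,*

$$\frac1m\,\big|\{i\le m: X_i\in C,\ Y_i=y,\ V_i=v\}\big|\ \to\int_Cp(y|x)\,w(v|x,y)\,d\mu, \tag{3}$$

$$\mu\big(C\cap\{f_m=v\}\big)\ \to\int_Cq(v|x)\,d\mu. \tag{4}$$

*The profile is* interpolating *if $w(1-Y|X,Y)=0$ almost surely. Profiles that agree almost everywhere are identified.*

Almost surely, the frequency of every set $C\times\{y\}$ converges to its probability. On this event, every subsequence of every learner has a further subsequence that converges to a profile. Indeed, a diagonal argument makes all the left sides of (3) and (4) converge. The limits are additive over cells and dominated by $P(\cdot\times\{y\})$ or by $\mu$. They therefore have densities, by the martingale convergence theorem. We call the resulting profiles the *limit profiles* of the learner.

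Along a convergent subsequence, $d_m/m\to\mathbb E\,w(\star|X,Y)$. Approximation by step functions extends (4) to integrals against any bounded Borel function. Hence the loss of $f_m$ tends to

$$\mathbb E\big[\,l_{\mathcal P}\,p(1|X)\,q(0|X)+l_{\mathcal N}\,p(0|X)\,q(1|X)\,\big]. \tag{5}$$

Almost surely, (3) also extends to any Borel set $C$ fixed in advance. To see this, approximate $C$ by finite unions of cells and apply the strong law to the symmetric differences.

## 3. A Bound for Arbitrary Strata

Partition $\mathbb R^n\times\{0,1\}$ into $G$ Borel sets, called *strata*. Consider a pair $(I,\sigma)$ and its classifier $f=\Phi(S_I,\sigma)$. Let $m_g$ be the number of training examples in stratum $g$, and let $m_{g,v}$ be the number of these with outcome $v$. Put

$$q_f(v|g)=P\{f(X)=v\mid (X,Y)\in g\}\quad (v=0,1),\qquad q_f(\star|g)=1.$$

Finally, let $\pi(\sigma)=1/\big(2\sigma(1+\ln\sigma)^2\big)$, so that $\sum_\sigma\pi(\sigma)\le1$.

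**Theorem 3** *For every $P$, every $\Phi$ and every $\delta\in(0,1]$, with probability at least $1-\delta$, all pairs $(I,\sigma)$ satisfy*

$$\sum_{g,v}m_{g,v}\ln\frac{m_{g,v}}{m_g\,q_f(v|g)}\ \le\ \ln\frac1{\pi(\sigma)\,\delta}+2G\ln(m+1).$$

**Proof** We condition on the strata $g_1,\ldots,g_m$ of the examples, as Hussain et al. (2007) do for the two classes. The examples remain independent, with laws $P(\cdot|g_i)$.

For a word $\mathbf v\in\{0,1,\star\}^m$ with counts $m_{g,v}$, let

$$W(\mathbf v)=(m+1)^{-2G}\prod_{g,v}(m_{g,v}/m_g)^{m_{g,v}}.$$

Summing the product over the words with a given table of counts gives a probability. There are at most $(m+1)^{2G}$ tables, so $\sum_{\mathbf v}W(\mathbf v)\le1$.

Fix $\mathbf v$ and $\sigma$. Let $I$ be the set of starred positions and let $f=\Phi(S_I,\sigma)$. Given $S_I$, the outcomes of $(I,\sigma)$ form the word $\mathbf v$ with probability $Q(\mathbf v,\sigma)=\prod_iq_f(v_i|g_i)$. Therefore

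$$Z=\sum_{\mathbf v,\sigma}\pi(\sigma)\,W(\mathbf v)\,\frac{\mathbf 1\{\text{the outcomes of }(I,\sigma)\text{ are }\mathbf v\}}{Q(\mathbf v,\sigma)}$$

has expectation at most 1. Terms with $Q=0$ are omitted, and almost surely their indicators vanish. By Markov's inequality, with probability at least $1-\delta$ every term is at most $1/\delta$. Taking logarithms gives the result. ■

Applied to the noisy examples, this bound says that a compressed classifier which fits the noise in the sample must also predict noise on new inputs. This is a lower bound on its risk.

**Corollary 4** *Suppose that $\eta(x)$ equals a constant $\eta\in(0,1/2)$, and let $\tilde m$ be the number of noisy training labels. With probability at least $1-\delta$, every $f=\Phi(S_I,\sigma)$ that interpolates $S$ with $d=|I|<\tilde m$ satisfies*

$$R(f)\ \ge\ \eta+(1-2\eta)\exp\left(-\frac{m\,h(d/m)+\ln\frac1{\pi(\sigma)\delta}+4\ln(m+1)}{\tilde m-d}\right).$$

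**Proof** Add $f^*(x)$ modulo 2 to all labels and predictions, and use the two new labels as strata. The new label is independent of $X$. So in both strata $q_f(1|g)$ equals $\varphi=\mu\{f\ne f^*\}$. By interpolation and the concavity of $h$, the left side in Theorem 3 is at least $(\tilde m-d)\ln(1/\varphi)-m\,h(d/m)$. It remains to note that $R(f)=\eta+(1-2\eta)\varphi$. ■

## 4. Sample-Compression Limits for Noisy Data

### 4.1 The Attainable Profiles

With the convention $q(\star|x)=1$, define

$$J(w,q)=\mathbb E\sum_{v\in\{0,1,\star\}}w(v|X,Y)\ln\frac{w(v|X,Y)}{q(v|X)}.$$

This is the divergence between the training and test predictions on the discarded examples, minus the entropy of the decision to retain an example. The sum is jointly convex and lower semicontinuous in $(w,q)$. It is at least $-\ln2$ by the log-sum inequality.

**Theorem 5**

*(a) For every $P$ and every $\Phi$, almost surely, all limit profiles of all learners of message rate at most $\rho$ satisfy $J(w,q)\le\rho$.*

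*(b) There is a reconstruction function $\Phi^*$, depending only on $n$, with the following property. Let $P$ have a diffuse marginal, let $0\le\rho<\infty$, and let $J(w,q)\le\rho$. Then some learner that uses $\Phi^*$ with $\sigma_m\le e^{\rho m}$ converges almost surely to $(w,q)$. If the profile is interpolating, the learner can be chosen to interpolate.*

*(c) For every non-atomic $\mu$, the conclusion of (b) holds with a reconstruction function that depends on $\mu$.*

**Proof of (a)** Use the strata $g=C\times\{y\}$ with $C\in\Pi_j$, and take $\delta=m^{-2}$. By the Borel–Cantelli lemma, almost surely, for each $j$ the inequality of Theorem 3 holds for all large $m$.

Take a subsequence that converges to $(w,q)$. Let $w_j(v|g)$ and $q_j(v|g)$ be the conditional means of $w(v|X,Y)$ and $q(v|X)$ on a stratum $g$ of positive probability. Then $m_{g,v}/m_g\to w_j(v|g)$ and $q_{f_m}(v|g)\to q_j(v|g)$. Dividing the inequality by $m$ and using lower semicontinuity, we obtain

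$$\sum_gP(g)\sum_vw_j(v|g)\ln\frac{w_j(v|g)}{q_j(v|g)}\le\rho.$$

As $j\to\infty$, the conditional means converge almost surely to $w(v|X,Y)$ and $q(v|X)$. The inner sum is at least $-\ln 2$, so Fatou's lemma gives $J(w,q)\le\rho$.

**Proof of (b)** The proof has four steps.

*Step 1: a random codebook.* Let $q^{(1)},q^{(2)},\ldots$ list the kernels on $\{0,1\}$ that are constant on the cells of some $\Pi_j$ and take rational values in $(0,1)$. Fix a point $x_D$ in every cell $D$, and put $\ell(d)=\lfloor d^{1/3}\rfloor$.

The *key* of $(\Lambda,\sigma)$ is obtained by replacing each input in $\Lambda$ by its cell in $\Pi_{\ell(|\Lambda|)}$. There are countably many keys. Independently for each key, we draw a *codeword* as follows. First choose an index $k$ with probability $2^{-k}$. Then label each cell $D\in\Pi_{\ell(|\Lambda|)}$ independently according to $q^{(k)}(\cdot|x_D)$.

The reconstructed classifier is this codeword, except that at the inputs of $\Lambda$ it returns the stored labels (with 1 preferred in case of conflict).

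*Step 2: one codebook for all distributions.* A *task* of size $m$ consists of:

- a word $\mathbf v\in\{0,1,\star\}^m$, whose number of stars we call $d$;
- positive integers $j\le\ell(d)$, $k\le m$, $r\le m$ and $M\le e^{m^2}$;
- a list of $m$ labeled cells of $\Pi_{\ell(d)}$;
- weights $z_D\in[0,1]$ on the cells of $\Pi_{\ell(d)}$, each a multiple of $1/(m|\Pi_{\ell(d)}|)$.

The codebook *solves* the task if there are $d$ entries of the list and a message $\sigma\le M$ whose codeword has two properties.

(i) In every stratum $C\times\{y\}$ with $C\in\Pi_j$, the outcomes on the list have the same counts as $\mathbf v$.

(ii) For every $C\in\Pi_j$, the total weight of the cells $D\subseteq C$ labeled 1 is within $1/r$ of $\sum_{D\subseteq C}z_D\,q^{(k)}(1|x_D)$.

Call a task *easy* if the random codebook fails to solve it with probability at most $\exp(-e^{\sqrt m})$. Since $|\Pi_{\ell(m)}|=e^{O(m^{1/3})}$, there are at most $\exp(e^{O(m^{1/3})})$ tasks of size $m$. By the Borel–Cantelli lemma, some codebook solves all but finitely many easy tasks. We fix such a codebook, and it defines $\Phi^*$.

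*Step 3: step profiles.* Suppose that $w$ and $q=q^{(k)}$ are constant in $x$ on the cells of $\Pi_j$. Suppose also that $\alpha=\mathbb E\,w(\star|X,Y)>0$ and $J(w,q)<\rho$. Fix $r$ and put $\ell_0=\ell(\lfloor\alpha m/2\rfloor)$. Diffuseness gives

$$m\,\mu(\Pi_{\ell_0}(X))\to0\quad\text{in probability.} \tag{6}$$

Call an example *crowded* if its cell in $\Pi_{\ell_0}$ contains another training input. By (6), the expected number of crowded examples is $o(m)$. Replacing one example changes this number by at most 2. By McDiarmid's inequality it is therefore $o(m)$ almost surely.

We now build a task from $S$. The word $\mathbf v$ has a star at each crowded example. Of the $s_g$ other examples in a stratum $g=C\times\{y\}$, it gives outcome $v\in\{0,1\}$ to $s_{g,v}=\lfloor s_g\,w(v|g)\rfloor$ of them. It stars the remaining $s_{g,\star}$. Almost surely $s_g/m\to P(g)$ and $d/m\to\alpha$, so $\ell(d)\ge\max(\ell_0,j)$ for large $m$. The list consists of the labeled cells of the training examples. The weights are the masses $\mu(D)$ rounded down, and $M=\lfloor e^{\rho m}\rfloor$.

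We claim that this task is easy for large $m$. Consider the sets $I$ that contain all crowded examples and $s_{g,\star}$ others from each stratum. There are $\prod_g\binom{s_g}{s_{g,\star}}$ of them. An uncrowded example is alone in its cell, so distinct pairs $(I,\sigma)$ have distinct keys. For each pair, the random codeword has index $k$ and satisfies (i) with probability

$$2^{-k}\prod_g\binom{s_{g,0}+s_{g,1}}{s_{g,0}}\,q(0|g)^{s_{g,0}}\,q(1|g)^{s_{g,1}}.$$

Now condition on the index $k$ and on the labels that the codeword gives to the cells occupied by training inputs. For any $\epsilon>0$, these cells have total mass at most

$$\epsilon+P\{m\,\mu(\Pi_{\ell_0}(X))>\epsilon\},$$

so their mass is $o(1)$ by (6). The other cells are labeled independently, and $\sum_Dz_D^2\le\mathbb E\,\mu(\Pi_{\ell_0}(X))\to0$. By Chebyshev's inequality, (ii) has conditional probability at least $1/2$ for large $m$.

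By Stirling's formula, the success probabilities of all the pairs add up to at least

$$T=2^{-k-1}M\prod_g\binom{s_g}{s_{g,0},\,s_{g,1},\,s_{g,\star}}\,q(0|g)^{s_{g,0}}\,q(1|g)^{s_{g,1}}=e^{m(\rho-J(w,q))+o(m)}.$$

The codewords are independent, so all the pairs fail with probability at most $e^{-T}$. This proves the claim.

Thus, almost surely, $\Phi^*$ solves the task for all large $m$. On the cells of $\Pi_j$, the solution matches the right side of (3) up to $o(1)$ and that of (4) up to $1/r+o(1)$. Overwriting the codeword at the retained inputs affects neither, because $\mu$ has no atoms. If $w(1-y|x,y)$ vanishes identically, the solution makes no training error.

*Step 4: general profiles.* Define $w^\circ(\star|x,y)=2/3$, $w^\circ(y|x,y)=1/3$ and $q^\circ=1/2$. This profile is interpolating, and $J(w^\circ,q^\circ)=\ln(2/3)<0$.

Given a profile with $J\le\rho$, mix it with a small proportion $\theta$ of $(w^\circ,q^\circ)$. By convexity the mixture has $J<\rho$. It also has $q\ge\theta/2$ and $w(\star|\cdot)\ge2\theta/3$. Next replace both kernels by their $\mu$-averages on the cells of $\Pi_j$, and perturb $q$ to rational values by amounts that vanish with $j$. As $j\to\infty$, these step profiles converge almost everywhere to the mixture. Their values of $J$ converge too, since the integrand is bounded and continuous when $q$ is bounded away from zero. So Step 3 applies for all large $j$. If the original profile is interpolating, we start from a version with $w(1-y|x,y)\equiv0$, and all these operations preserve that identity.

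Enumerate the quantities in (3) and (4). Define the distance from a pair $(I,\sigma)$ to the target profile as the sum of the absolute discrepancies, with weight $2^{-i}$ on the $i$th. Take $\theta$ small, then $j$ large, then $r$ large. Step 3 shows that the smallest distance over pairs with $\sigma\le e^{\rho m}$ tends to zero almost surely. In the interpolating case this remains true over interpolating pairs. The learner selects a closest pair.

**Proof of (c)** A non-atomic $\mu$ admits nested partitions into $2^j$ Borel sets of equal mass. Replace $\Pi_j$ by its common refinement with the $j$th of these. The new partitions have $e^{O(j)}$ cells, each of mass at most $2^{-j}$, and the proof of (b) applies to them. ■

### 4.2 The Smallest Compression Set

An interpolating profile is determined by three functions of $x$:

$$a=\eta\cdot w(\star|x,1-f^*(x)),\qquad b=(1-\eta)\cdot w(\star|x,f^*(x)),\qquad\varphi=q(1-f^*(x)|x).$$

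Here $a\in[0,\eta]$ is the mass of retained noisy examples and $b\in[0,1-\eta]$ is the mass of the other retained examples. The function $\varphi\in[0,1]$ is the frequency with which the classifier departs from $f^*$. The limiting compression ratio is $\mathbb E[a+b]$, and the limiting risk is $L^*+\mathbb E[(1-2\eta)\varphi]$.

With $c=1-a-b$, we have

$$\begin{aligned}J&=\mathbb E\Big[a\ln\frac a\eta+(\eta-a)\ln\frac{\eta-a}{\eta\varphi}+b\ln\frac b{1-\eta}+(1-\eta-b)\ln\frac{1-\eta-b}{(1-\eta)(1-\varphi)}\Big]\\&=\mathbb E\Big[h(\eta)-H(a,b,c)+c\;\mathrm{kl}\Big(\frac{\eta-a}c\,\Big\|\,\varphi\Big)\Big].\end{aligned} \tag{7}$$

The last term is zero when $c=0$. For a threshold $\tau\in[0,1/3]$, define

$$a_\tau=\min(\eta,\tau),\qquad b_\tau=\frac{\tau(1-a_\tau)}{1-\tau},\qquad c_\tau=1-a_\tau-b_\tau,\qquad\varphi_\tau=\frac{\max(\eta-\tau,0)}{1-2\tau}.$$

Then $\varphi_\tau=(\eta-a_\tau)/c_\tau$, and

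$$H(a_\tau,b_\tau,c_\tau)=\begin{cases}h(2\tau)+2\tau\ln2&\text{if }\tau\le\eta,\\ h(\eta)+(1-\eta)\,h\big(\tfrac\tau{1-\tau}\big)&\text{if }\tau\ge\eta.\end{cases} \tag{8}$$

This expression is continuous and strictly increasing in $\tau$. It vanishes at $\tau=0$ and exceeds $h(\eta)$ at $\tau=1/3$. Hence, for $0\le\rho\le\mathbb E\,h(\eta)$, exactly one $\tau\in[0,1/3)$ satisfies

$$\mathbb E\,H(a_\tau,b_\tau,c_\tau)=\mathbb E\,h(\eta)-\rho. \tag{9}$$

For this $\tau$, we call $(a_\tau,b_\tau,\varphi_\tau)$ the *optimal profile*, and we put

$$\alpha_\rho=\mathbb E[a_\tau+b_\tau],\qquad R_\rho=L^*+\mathbb E[(1-2\eta)\varphi_\tau].$$

**Lemma 6** *Among interpolating profiles with $J\le\rho$, the optimal profile is the unique minimizer of $\mathbb E[a+b]$.*

**Proof** By (7) and (9), the optimal profile has $J=\rho$.

If $\tau=0$, then $\alpha_\rho=0$, and a minimizer has $a=b=0$. Since $\rho=\mathbb E\,h(\eta)$ in this case, (7) forces $\varphi=\eta=\varphi_0$.

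Suppose that $\tau>0$, and put $\lambda=\ln\frac{1-2\tau}\tau>0$. For fixed $x$, consider the strictly concave function

$$F(a,b)=H(a,b,1-a-b)-\lambda(a+b)$$

on $[0,\eta]\times[0,1-\eta]$. Its partial derivatives are $\ln(c/a)-\lambda$ and $\ln(c/b)-\lambda$. At $(a_\tau,b_\tau)$ the second is zero. The first is zero if $\eta\ge\tau$. If $0<\eta<\tau$, the first is $\ln(b_\tau/\eta)>0$, and $a_\tau$ is at its upper limit. If $\eta=0$, the variable $a$ is fixed. In all cases $(a_\tau,b_\tau)$ is the unique maximizer of $F$.

For any interpolating profile with $J\le\rho$, it follows from this, (9) and (7) that

$$\lambda\big(\mathbb E[a+b]-\alpha_\rho\big)\ \ge\ \mathbb E\,H(a,b,c)-\mathbb E\,h(\eta)+\rho\ \ge\ \mathbb E\Big[c\;\mathrm{kl}\Big(\frac{\eta-a}c\,\Big\|\,\varphi\Big)\Big]\ \ge\ 0.$$

If $\mathbb E[a+b]=\alpha_\rho$, all three inequalities are equalities. The first gives $(a,b)=(a_\tau,b_\tau)$ almost everywhere. Since $c_\tau>0$, the last gives $\varphi=\varphi_\tau$. ■

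**Theorem 7** *Let $0\le\rho\le\mathbb E\,h(\eta)$. For every $P$ and every $\Phi$, the following holds almost surely for all interpolating learners of message rate at most $\rho$.*

*(a) We have $\liminf d_m/m\ge\alpha_\rho$.*

*(b) Along any subsequence on which $d_m/m\to\alpha_\rho$, the learner converges to the optimal profile. In particular, its risk tends to $R_\rho$, and its loss tends to (5) with $q(1-f^*(x)|x)=\varphi_\tau(x)$.*

*Moreover, suppose that the marginal is diffuse. If the learner selects a smallest interpolating compression set for $\Phi^*$, allowing messages $\sigma\le e^{\rho m}$, then $d_m/m\to\alpha_\rho$ almost surely, however ties are broken.*

**Proof** Every limit profile is interpolating, and it has $J\le\rho$ by Theorem 5(a). Lemma 6 gives (a). It also shows that the optimal profile is the only limit profile of a subsequence as in (b). For the last statement, Theorem 5(b) applied to the optimal profile provides interpolating compression sets of size $\alpha_\rho m+o(m)$. ■

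**Remark 8** Let $\rho=0$ and $L^*>0$. Then $\tau>0$, and (8) and (9) imply that $\eta(X)>\tau$ with positive probability. For constant noise, this gives Equations 1 and 2 with $\alpha=2\tau$. For general noise with $\eta<1/2$ almost everywhere, it gives

$$L^*<R_0<\mathbb E[2\eta(1-\eta)].$$

Where the noise is below $\tau$, the learner asymptotically stores every noisy example and predicts like $f^*$. Where the noise is above $\tau$, it overfits. There it stores *equally many examples of the two classes*, however imbalanced they are. As $\rho$ increases to $\mathbb E\,h(\eta)$, the ratio $\alpha_\rho$ falls to zero and $R_\rho$ rises to the nearest neighbor risk.

### 4.3 Consequences for Loss Bounds and Model Selection

For constant noise, we obtain the exact range of risks that is compatible with a given compression ratio.

**Corollary 9** *Let the noise be a constant $\eta\in(0,1/2)$. Almost surely, every limit point $(\alpha,R)$ of $(d_m/m,R(f_m))$, for an interpolating learner without messages, has the following form. There are $a\in[0,\eta]$, $b\in[0,1-\eta]$ and $\varphi\in[0,1]$ such that $\alpha=a+b$, $R=\eta+(1-2\eta)\varphi$ and*

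$$(1-\alpha)\,\mathrm{kl}\Big(\frac{\eta-a}{1-\alpha}\,\Big\|\,\varphi\Big)\le H(a,b,1-\alpha)-h(\eta).$$

*If the marginal is diffuse, every such pair is attained with $\Phi^*$.*

**Proof** The integrand in (7) is convex in $(a,b,\varphi)$. Replacing these functions by their means preserves $\alpha$ and $R$ and does not increase $J$. Both assertions now follow from Theorem 5. ■

The next result says that an interpolating learner can reach the Bayes risk only by storing the noisy examples themselves. Messages of $O(m)$ bits cannot replace them.

**Corollary 10** *Suppose that $\eta<1/2$ almost everywhere. Almost surely, every interpolating learner of finite message rate with $R(f_m)\to L^*$ retains all but $o(m)$ of the noisy examples.*

**Proof** Every limit profile has $\varphi=0$ almost everywhere. Since $J$ is finite, (7) forces $a=\eta$. Now apply (3) to the sets $\{f^*=0\}$ and $\{f^*=1\}$. ■

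Finally, consider the classical bound for a compression set of size $d$ with $k$ training errors. In the form given by Marchand and Sokolova (2005), and without messages, it is

$$B(d,k)=1-\exp\left(-\frac{\ln\binom md+\ln\binom{m-d}k+\ln\frac1{\zeta(d)\zeta(k)\delta}}{m-d-k}\right).$$

Here $\zeta$ is the probability distribution on the non-negative integers proportional to $(i+1)^{-2}$. We keep $\delta$ fixed, and we set $B=1$ when $d+k=m$.

**Corollary 11** *Let the marginal be diffuse and let the noise be a constant $\eta\in(0,1/2)$. Use $\Phi^*$ without messages. Almost surely, there are compression sets of size $o(m)$ whose risk tends to $\eta$. Nevertheless, the risk of the compression set that minimizes $B$ tends to $R_0>\eta$.*

**Proof** The profile that retains nothing and always predicts $f^*$ has $J=0$. Theorem 5(b) gives the first assertion.

Take a limit profile of the minimizer of $B$. Let $\alpha$ and $\kappa$ be the limits of $d/m$ and $k/m$, and put $s=\alpha+\kappa$ and $N=H(\alpha,\kappa,1-s)$. We compare the minimizer with the smallest interpolating set. For that set, the fraction in the exponent of $B$ tends to $h(\alpha_0)/(1-\alpha_0)$. The fraction is always at least $\ln\frac m{m-d-k}$, so $s<1$. By Equation 1,

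$$\frac N{1-s}\ \le\ \frac{h(\alpha_0)}{1-\alpha_0}=\frac{h(\eta)-\alpha_0\ln2}{1-\alpha_0}. \tag{10}$$

Now $N\ge h(s)$, and $h(s)/(1-s)$ has positive derivative $-\ln s/(1-s)^2$. Hence $s\le\alpha_0$.

Draw $V$ from $w(\cdot|X,Y)$ and let $A=\mathbf 1\{V=\star\}$. Gibbs' inequality gives $H(V|X,A)-H(V|X,Y)\le J\le0$. Therefore

$$h(\eta)=H(Y,V|X)-H(V|X,Y)\le H(A|X)+H(Y|X,V).$$

The right side is at most $h(\alpha)+\alpha\ln2+(1-\alpha)\,h\big(\tfrac{\kappa}{1-\alpha}\big)$, which equals $N+\alpha\ln 2$. It follows that

$$\frac N{1-s}\ \ge\ \frac{h(\eta)-s\ln2}{1-s}+\frac{\kappa\ln2}{1-s}.$$

The first term on the right is strictly decreasing in $s$, because $h(\eta)<\ln2$. Together with (10), this forces $s=\alpha_0$ and $\kappa=0$. By Lemma 6, the limit profile is the optimal one. ■

## 5. Compression Without a Regularity Assumption

By Theorem 5(c), the ratio $\alpha_0$ can be attained for each non-atomic marginal separately. We now show that no single reconstruction function attains it for all of them. The best ratio that one reconstruction function can guarantee is instead

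$$\beta=\mathbb E\,\frac{\eta(1-\eta)}{1-\eta(1-\eta)}.$$

Order the inputs by a Borel injection into $\mathbb R$. A *change* is a pair of consecutive training examples with different labels. Let $\nu(S)$ be the largest number of disjoint changes.

**Lemma 12** *If $\mu$ has no atoms, then $\nu(S)/m\to\beta$ almost surely.*

**Proof** Replacing one example changes $\nu$ by at most 2. By McDiarmid's inequality, it suffices to prove convergence of the mean.

Suppose first that $p(1|x)$ is a constant $p\in(0,1)$. A largest disjoint family is found by scanning from the left, taking the first change, and starting afresh after it. This is a renewal process with mean cycle length

$$1+\frac p{1-p}+\frac{1-p}p=\frac{1-p(1-p)}{p(1-p)}.$$

The elementary renewal theorem gives the claim. The cases $p=0$ and $p=1$ are immediate.

If $p(1|x)$ is constant on each of finitely many intervals of the order, we add their contributions. The boundaries contribute $O(1)$.

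In general, approximate $p(1|x)$ within $\epsilon$ in $L^1(\mu)$ by such a step function. Couple the labels so that at most $\epsilon m$ of them differ in expectation. Then both $\mathbb E\,\nu(S)/m$ and $\beta$ change by $O(\epsilon)$. ■

We will use two classical results.

*Mycielski's theorem* (Kechris, 1995, Theorem 19.1). Given countably many comeager sets $A_i\subseteq\mathbb R^{r_i}$, there is a Cantor set $K\subset\mathbb R$ such that every $r_i$-tuple of distinct points of $K$ lies in $A_i$, for all $i$.

*The product Ramsey theorem* (Graham et al., 1990, Section 5.1). Fix $L$ and $r_1,\ldots,r_N$. Suppose that we color, with two colors, each way of choosing an $r_i$-element subset from the $i$th of $N$ sufficiently large sets, for all $i$. Then these sets have $L$-element subsets within which all choices have the same color.

**Theorem 13**

*(a) There are a reconstruction function and an interpolating learner without messages such that $d_m/m\to\beta$ almost surely, for every $P$ with a non-atomic marginal.*

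*(b) For every Borel $\Phi$ and every sequence of finite message budgets $M_m$, there is a non-atomic $\mu$ with the following property. For every $P$ with marginal $\mu$, almost surely, all interpolating learners with $\sigma_m\le M_m$ satisfy $\limsup d_m/m\ge\beta$.*

**Proof of (a)** At a retained input, predict its label. To the left of all retained inputs, predict the label of the first one. Elsewhere, predict the *opposite* of the nearest retained label on the left.

Split the ordered sample into maximal runs $T_1,\ldots,T_t$ of equal labels. Retain the last example of $T_1$. After retaining the last example of $T_i$, stop if $i\ge t-1$. Otherwise retain $T_{i+2}$ if it is a single example, and retain the last example of $T_{i+1}$ if it is not. The examples skipped in this step all belong to $T_{i+1}$, so they are classified correctly. The same holds for those that remain when we stop.

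Charge the step from $i$ to the change between $T_{i+1}$ and $T_{i+2}$. Two charged changes can touch the same run only when that run has at least two examples, so the charged changes are disjoint. Hence $d_m\le\nu(S)+1$. Conversely, two consecutive discarded examples receive the same prediction, so $d_m\ge\nu(S)$. Lemma 12 completes the proof.

**Proof of (b)** We work on a line in $\mathbb R^n$, with its natural order. For each label vector $\mathbf y\in\{0,1\}^d$ and each $\sigma$, define

$$F_{\mathbf y,\sigma}(x_1,\ldots,x_d,x)=\Phi\big(\{(x_i,y_i)\}_{i\le d},\sigma\big)(x).$$

A Borel function has a continuous restriction to some comeager set. By Mycielski's theorem, there is a Cantor set $K$ such that all these functions are continuous on tuples of distinct points of $K$.

We construct finite families $\mathcal U_t$ of non-empty clopen subsets of $K$, the members of each family lying in disjoint intervals. Start with $\mathcal U_0=\{K\}$ and $m_0=0$. Given $\mathcal U_{t-1}$, choose $m_t>\max(m_{t-1},\,t|\mathcal U_{t-1}|)$. The *pattern* of a tuple of distinct points records their relative order and the member of $\mathcal U_{t-1}$ that contains each of them.

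There are finitely many functions $F_{\mathbf y,\sigma}$ with $d<m_t$ and $\sigma\le M_{m_t}$, and finitely many patterns for each. Apply the product Ramsey theorem successively to every function and pattern. We obtain $2^tm_t^2$ points in each member of $\mathcal U_{t-1}$ such that, on tuples of distinct selected points, each of these functions depends only on the pattern.

Surround each selected point by a clopen neighborhood of diameter at most $2^{-t}$, inside its member of $\mathcal U_{t-1}$. Choose these neighborhoods in disjoint intervals. By continuity, we can make them so small that the functions still depend only on the pattern whenever their arguments lie in distinct neighborhoods. The neighborhoods form $\mathcal U_t$.

Let $\mu$ be the probability measure that divides its mass equally among the members of $\mathcal U_t$, for every $t$. It has no atoms. Two of the first $m_t$ inputs share a member of $\mathcal U_t$ with probability at most $2^{-t}$. So, almost surely, this happens for only finitely many $t$.

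For any other $t$, take $m=m_t$. Consider two consecutive training inputs that are both discarded and lie in the same member of $\mathcal U_{t-1}$. They form the same pattern with the compression set, so they receive the same prediction. An interpolating learner must therefore retain an example from every change, except for the fewer than $|\mathcal U_{t-1}|$ changes that straddle two members. Thus $d_{m_t}\ge\nu(S)-m_t/t$, and Lemma 12 completes the proof. ■

## 6. Discussion and Numerical Comparisons with Other Bounds

### 6.1 Setup

We take constant noise $\eta$ and no messages. Table 1 lists the two optimal ratios $\alpha_0$ and $\beta$, and the risk $R_0$ of the learners that attain $\alpha_0$. For comparison, it also lists the nearest neighbor risk and the limit $1-\exp(-h(\alpha_0)/(1-\alpha_0))$ of the classical bound for these learners. All entries are evaluations of the formulas above.

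| Noise $\eta$ | Ratio $\alpha_0$ | Ratio $\beta$ | Risk $R_0$ | Nearest neighbor risk | Classical bound |
|---|---|---|---|---|---|
| 0.05 | 0.041 | 0.050 | 0.078 | 0.095 | 0.163 |
| 0.10 | 0.077 | 0.099 | 0.153 | 0.180 | 0.255 |
| 0.20 | 0.139 | 0.190 | 0.291 | 0.320 | 0.374 |
| 0.30 | 0.187 | 0.266 | 0.402 | 0.420 | 0.447 |
| 0.50 | 0.227 | 0.333 | 0.500 | 0.500 | 0.500 |

Table 1: Limiting compression ratios and risks under constant label noise.

### 6.2 Discussion of Results

A learner that knew $f^*$ could store just the noisy examples. It would have ratio $\eta$ and risk $\eta$. Both optimal ratios are smaller than $\eta$, and by Corollary 10 any such saving costs accuracy when $\eta<1/2$.

Take $\eta=0.1$. At ratio $0.1$, an interpolating learner can still reach the Bayes risk. At ratio $0.09$, Corollary 9 confines its limiting risk to an interval from about $0.105$ to about $0.24$. The classical bound gives only an upper limit of about $0.28$. At the smallest ratio, about $0.077$, the interval shrinks to the single value $0.153$.

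Messages play different roles in Theorems 7 and 13. For diffuse marginals, $m\,\mathbb E\,h(\eta)$ nats replace all but $o(m)$ examples. For the marginals of Theorem 13(b), no finite message budget fixed in advance brings the upper limit of the ratio below $\beta$.

## 7. Conclusion

For binary labels and non-atomic inputs, the inequality $J(w,q)\le\rho$ characterizes the limiting behavior of sample-compression learners. One reconstruction function realizes all of these limits for all diffuse marginals. From this we obtained the smallest compression ratio of a noisy sample and the loss on each class at that ratio. For constant noise we also obtained tight lower and upper risk bounds for interpolating learners. When one reconstruction function must serve all non-atomic marginals, the optimal ratio is $\beta$.

The converse results apply to the SCM as they do to every other compression algorithm. The function $\Phi^*$, however, comes from a probabilistic argument, and the learners that use it search exhaustively. We do not know how closely the SCM with data-dependent balls can approach these limits.
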